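# Computational limits of Bayesian nonparametric count-min sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric versions of the count-min sketch (CMS) estimate the frequency of a token from its posterior distribution under a Dirichlet process (DP) or Pitman-Yor process (PYP) prior. This posterior is explicit for one hash function. For several, Cai, Mitzenmacher and Adams (2018) and Dolera, Favaro and Peluchetti (2023) use a product formula that is not exact. We ask how far it can be improved on streams generated by the prior itself. Under the DP prior with two hash functions, no polynomial-time algorithm samples the posterior with vanishing error, provided that random subset sum is exponentially hard. With polylogarithmically many hash functions, we exhibit sketches whose exact posterior concentrates on the true frequency. Under a planted $k$-SUM assumption, every polynomial-time estimator has error $m^{1-o(1)}$ on these sketches, where $m$ is the length of the stream. With polynomially many hash functions, the same gap occurs for the posterior given only the queried counters. Finally, for every PYP prior with positive discount, sampling the joint posterior behind range queries is as hard as worst-case lattice problems.

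## 1 Introduction

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) compresses a stream of $m$ tokens into $N$ rows of $J$ counters, using one hash function per row. It answers a point query, that is, a request for the frequency of a token, by the smallest of the $N$ counters to which the token is hashed. Better answers are possible when more is known. Ting (2018) exploits the empirical distribution of the counters, and Lu et al. (2008) decode all frequencies jointly when the set of distinct tokens is available.

Cai et al. (2018) modeled the stream as a sample from a Dirichlet process (DP), so that the set of distinct tokens is unknown and unbounded. Dolera et al. (2023) gave a rigorous derivation of the posterior for one hash function and extended it to the Pitman-Yor process (PYP). Beraha et al. (2024) then conditioned on a whole row, under general Poisson-Kingman priors. For $N\ge2$, the resulting procedures, called CMS-DP and CMS-PYP, multiply single-row likelihoods. Beraha et al. (2025) pointed out that the required independence between rows fails, and they proposed other ways of combining rows. These works describe exact inference as difficult because the known formulas are expensive. To our knowledge, no lower bound has been proved for all algorithms.

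### 1.1 Our contributions

We prove three lower bounds. Each concerns typical data from a correctly specified prior with known parameters.

1. For every fixed $N\ge2$, with $J$ comparable to the number of distinct tokens, the DP posterior cannot be sampled with vanishing error in polynomial time (Theorem 1). For $N=1$ it is a Beta-Binomial distribution, so the difficulty starts at the second hash function.
2. For growing $N$, the exact posterior can identify the frequency exactly while no efficient estimator improves much on the plain CMS (Theorem 2). We show this both for the whole sketch and for the $N$ counters on which Dolera et al. (2023) condition.
3. Dolera et al. (2023) ask for a simple approximation to the joint posterior that arises in range queries. Under every PYP prior with positive discount, no efficient approximation exists once the numbers of queries and rows grow polynomially (Theorem 8).

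Like most lower bounds on running time, these rest on hardness assumptions, which we state in full. The exact recovery in Theorem 2 is unconditional.

The link with subset sums is that a counter equals the queried frequency plus a random subset sum of the other frequencies. The recovery problem therefore resembles the hidden subset sum problem of Nguyen and Stern (1999). Two features prevent a direct reduction. First, DP frequencies are spread over all orders of magnitude, so hard instances occur only as accidental clusters. Second, a row accounts for every token exactly once, so a reduction must place the unused entries of an instance without knowing which ones they are. We show that some buckets absorb the resulting errors undetectably.

### 1.2 Organization of the paper

Section 2 states the results for point queries and proves the main reduction. Section 3 treats range queries under the PYP prior, and Section 4 discusses the scope of the results. The remaining proofs are in the appendices.

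## 2 Lower bounds for point queries under the DP prior

### 2.1 The model and the assumptions

#### 2.1.1 The exact posterior

Let $X_1,\ldots,X_{m+1}$ be a random sample from $P\sim\mathrm{DP}(\theta;\nu)$, with $\nu$ non-atomic. Hashing is fully random: each type receives an independent uniform bucket in $[J]=\{1,\ldots,J\}$ in each of the $N$ rows. Write
$$
C_{n,j}=\#\{i\le m:h_n(X_i)=j\},\qquad f=\#\{i\le m:X_i=X_{m+1}\},
$$
and put $q_n=h_n(X_{m+1})$ and $c_n=C_{n,q_n}$. The data $\mathcal D$ are either the *whole sketch*, meaning all the $C_{n,j}$ and $q_n$, or the *queried counters* $(c_1,\ldots,c_N)$.

Estimators and samplers are randomized Boolean circuits that read $\mathcal D$ in binary and may depend arbitrarily on the parameters. The *error* of a sampler is the expectation, over $\mathcal D$, of the total variation distance $d_{\mathrm{TV}}$ between its output law and the exact posterior.

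#### 2.1.2 Hardness assumptions

The first assumption is that random subset sum at constant density is exponentially hard. We use its decision form, whose relation to the search form is due to Impagliazzo and Naor (1996).

**A1)** There is $\gamma_0>0$ with the following property. Fix an integer $B\ge2$, and let $y_0,\ldots,y_n\in\mathbb Z/2^{Bn}\mathbb Z$ and $z\in\{0,1\}^n$ be independent and uniform. For large $n$, no circuit of size $2^{\gamma_0n}$ distinguishes $(y_1,\ldots,y_n,\sum_iz_iy_i)$ from $(y_1,\ldots,y_n,y_0)$ with advantage $2^{-\gamma_0n}$.

For powers of two $\ell$ and $M$, a *planted $k$-SUM instance* consists of a uniform array $x\in\{0,\ldots,M-1\}^{k\times\ell}$, independent uniform indices $\iota_1,\ldots,\iota_k\in[\ell]$, and the sum
$$
Y=\sum_{r=1}^kx_{r,\iota_r}.\tag{1}
$$

**A2)** For every $\kappa$ there is $k$ such that, for large $\ell$ and $M=2^{(\log_2\ell)^4}$, no circuit of size $\ell^\kappa$ recovers $\iota$ from $(x,Y\bmod M)$ with probability greater than $\ell^{-\kappa}$.

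This is a $k$-list form of the sparse planted problem studied by Agrawal et al. (2024). It only requires the exponent of the running time to be unbounded in $k$. In particular, it is compatible with the recent improvements over the exponent $\lceil k/2\rceil$ (Chan et al., 2026).

### 2.2 Main results

For the DP prior we take $\theta=2^u$, where $u\to\infty$ through multiples of $10$, and $m=\theta^t$ for an integer $t$. The stream then has about $\theta\log(m/\theta)$ distinct types.

**Theorem 1.** *Assume A1 or A2. For every $N\ge2$ and every $\kappa$, there are $t$ and $\varepsilon>0$ with the following property. If $J=\lceil\theta\log m\rceil$ and $\theta$ is large, then every sampler of size $\theta^\kappa$ for the posterior of $f$ given the whole sketch has error at least $\varepsilon$.*

For each fixed $t$, this sketch has $\theta^{1+o(1)}$ bits. Hence no algorithm running in time polynomial in the size of the sketch has vanishing error for all $t$.

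For the next theorem, set $t=w^2$ and $J=\theta u\lceil\log_2w\rceil$ in either of the following designs.

| Design | Data $\mathcal D$ | $N$ | $w$ |
|---|---|---|---|
| I | whole sketch | $u^2$ | $\lceil\log_2u\rceil$ |
| II | queried counters | $\theta^2$ | $u$ |

In both designs the data have size polynomial in $\theta$. In Design I, the number of counters is within a polylogarithmic factor of the number of distinct types.

**Theorem 2.** *In each of Designs I and II, the following hold.*

*i) The posterior mass of the true value of $f$ tends to one in probability.*

*ii) Assume A2. For every $\gamma\in(0,1)$ and every estimator $\hat f$ of size polynomial in $\theta$,*
$$
\Pr\big[\,|\hat f-f|>m\,\theta^{-w^{1+\gamma}}\,\big]\to1.
$$

*iii) The CMS satisfies $\Pr[\,0\le\min_nc_n-f\le m\,\theta^{-w}\,]\to1$.*

Since $m=\theta^{w^2}$, the bounds in ii) and iii) are both $m^{1-o(1)}$. Write $f$ with $w^2$ digits in base $\theta$. The CMS is accurate to $w$ digits, no efficient estimator is accurate to $w^{1+\gamma}$ digits, and the posterior mode gets all $w^2$ digits right. In particular, the error of every efficient sampler tends to one.

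### 2.3 Crowded buckets hide the frequency

Put $U=\theta^{1/10}$, $\ell=\theta^{1/2}$ and $b=\theta^{t-3}$. Let $\Delta$ be an integer with $1\le\Delta\le\theta^{t-14}$. Throughout this subsection, $2\theta\le J\le\theta u^2$ and one of two cases holds:

- (a) $\mathcal D$ is the whole sketch, $N\le u^2$ and $t\le\sqrt u$;
- (b) $\mathcal D$ consists of the queried counters, $N\le\theta^2$ and $t\le u^2$.

We assume either A2, or A1 with $t$ constant.

#### 2.3.1 Three preliminary lemmas

An *item* is a type in the stream other than that of $X_{m+1}$, and its *value* is its frequency. Let $L$ be the list of items, sorted by value, and write $\sigma(S)$ for the total value of $S\subseteq L$. Thus $f=m-\sigma(L)$. An item is *small* if its value is at most $b$, and *large* otherwise. Let $g$ be a uniformly chosen large item, if there is one.

The *Poisson law* assigns an independent Poisson$(\theta/x)$ number of items to each value $x\le m$. Let $\mathbb Q$ be this law conditioned on the large items having total value at most $m$. Under $\mathbb Q$, the small items remain Poisson and are independent of the large ones.

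**Lemma 3.** *The law of $L$ is the Poisson law conditioned on $\sigma(L)\le m$, and its total variation distance from $\mathbb Q$ is $o(1)$. Under $\mathbb Q$, the item $g$ exists with probability $1-o(1)$. For $0\le\delta=o(b)$, decreasing its value by $\delta$ changes the joint law of $g$ and the other items by $o(1)$ in total variation.*

See Appendix A for the proof. The next lemma says that a shift of a planted sum is hard to detect.

**Lemma 4.** *For every $\kappa$ there is $k$, not depending on $t$, such that the following holds for large $\theta$. If $M\le m$ is a power of two, $\delta$ is an integer with $|\delta|\le M\ell^{-19}$, and $D$ is a $\{0,1\}$-valued circuit of size $\theta^\kappa$, then the instance (1) satisfies*
$$
|\mathbb ED(x,Y)-\mathbb ED(x,Y+\delta)|\le\ell^{-6}=\theta^{-3}.
$$

See Appendix B for the proof. The third lemma is statistical. It says that mass can be moved invisibly between buckets that contain items of every order of magnitude. It is an integer counterpart of the split-and-mix lemma of Ishai et al. (2006) for finite groups. We write $e_j$ for the $j$-th unit vector.

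**Lemma 5.** *Let $G\ge U^6+2$. For $i\in[I]$, $v\in\{1,2\}$ and $j\in[G]$, let $z_{i,v,j}$ be independent and uniform on $\{0,\ldots,U^{i+1}-1\}$. Let $\Lambda$ record the $2I$ multisets $\{z_{i,v,j}:j\in[G]\}$, and put $Z_j=\sum_{i,v}z_{i,v,j}$. For $j,j'\in[G]$ and every integer $\delta$ with $|\delta|\le2U^I$,*
$$
d_{\mathrm{TV}}\big((\Lambda,Z),(\Lambda,Z+\delta(e_j-e_{j'}))\big)\le\eta_I:=\frac{5(2^I-1)}U.
$$

See Appendix C for the proof.

#### 2.3.2 The reduction

A *window* is an interval $[M,UM)$, where $M$ is a power of $U$ and $\Delta\theta^{10}\le M\le\theta^{t-4}$. It is the union of the *blocks* $[aM,(a+1)M)$ for $1\le a<U$. Put $I=10(t-4)$, so that $M\le U^I$. Independently, we give each small item at most one mark:

- an item of value $x$ in the block $[aM,(a+1)M)$ is marked *flat* with probability $x/(2(a+1)M)$;
- an item of value $x\in[U^{i+1},2U^{i+1})$, with $i\in[I]$, receives each of the marks $(i,1)$ and $(i,2)$ with probability $x/(8U^{i+1})$.

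These probabilities sum to at most one, and they cancel the factor $1/x$ in the Poisson intensity. Under $\mathbb Q$, the flat items of a block therefore have independent uniform values, and their number is Poisson with mean $\theta/(2(a+1))$. The same holds for the items marked $(i,v)$, with mean $\theta/8$.

A bucket is *crowded* if it contains at least $k$ flat items from a single window. Let $L_0$ be the sorted list of small items with their marks. For one row, let $R\in\mathbb Z^J$ be the contribution of the small items, and let $\chi$ indicate that buckets $1$ and $2$ are both crowded. Circuits are set to zero on lists of more than $\theta^2$ items, which have probability $o(\theta^{-3})$.

**Lemma 6.** *For every $\kappa$ there is $k$, not depending on $t$, such that*
$$
\mathbb E_{\mathbb Q}\big[\chi\,\{D(L_0,R)-D(L_0,R+\delta(e_1-e_2))\}\big]=o(1/N),
$$
*uniformly over integers $|\delta|\le\ell\Delta$ and $\{0,1\}$-valued circuits $D$ of size $\theta^\kappa$. In case (b), $D$ may read only $L_0$ and $R_1$.*

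*Proof.* We begin with case (a). The proof has three steps: finding buckets to which Lemma 5 applies, embedding a $k$-SUM instance, and simulating the row without knowing the solution.

Call a bucket $j\ge3$ an *absorber* if it contains exactly one item with each of the $2I$ marks $(i,v)$. With $\mu=\theta/(8J)$, this has probability $(\mu e^{-\mu})^{2I}=\theta^{-o(1)}$. These events are independent across buckets and independent of the flat items. By Chernoff bounds, outside an event of probability $o(\theta^{-3})$, there are $G\ge\theta^{9/10}$ absorbers and every block has at least $k\ell$ flat items in absorbers. For the second claim, note that the conditional mean is at least $G\theta/(2UJ)\ge\theta^{4/5-o(1)}$.

Condition on the number of items of each mark in each bucket, counting flat items separately by block. Suppose that the two properties above hold and that $\chi=1$. Select $k$ flat items of bucket $1$ from a common window $[M,UM)$. For the $r$-th of them, select $\ell-1$ flat items of the same block that lie in absorbers, and call them *decoys* $(r,1),\ldots,(r,\ell-1)$. Choose all these items distinct and without looking at their residues modulo $M$. Condition also on the values of all other items, except the items marked $(i,v)$ in absorbers. The latter, minus their offsets $U^{i+1}$, form the array of Lemma 5.

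The $k\ell$ selected residues are independent and uniform, so we may generate them from an instance (1). Give residue $x_{r,\iota_r}$ to the $r$-th item of bucket $1$. Give residue $x_{r,i}$ to decoy $(r,i)$, except that decoy $(r,\iota_r)$ gets $x_{r,\ell}$ when $\iota_r<\ell$. The list $L_0$ is then a function of $x$ and $\Lambda$, and it does not depend on $\iota$.

We now define a row $\widetilde R(x,y)$ that does not use $\iota$ either. The selected residues of bucket $1$ contribute $y$ in total. Decoy $(r,i)$ gets residue $x_{r,i}$, with no exception. One fixed absorber $j_*$ receives the extra amount $\sum_rx_{r,\ell}-y$. All other contributions are as in $R$. If $j(r,i)$ is the bucket of decoy $(r,i)$, then
$$
R-\widetilde R(x,Y)=\sum_{r:\,\iota_r<\ell}(x_{r,\ell}-x_{r,\iota_r})(e_{j(r,\iota_r)}-e_{j_*}),\tag{2}
$$
$$
\widetilde R(x,Y+\delta)=\widetilde R(x,Y)+\delta(e_1-e_{j_*}).\tag{3}
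$$
Given $(x,\iota)$, the right-hand side of (2) consists of at most $k$ fixed transfers between absorbers, each of size less than $M\le U^I$. By Lemma 5, the laws of $(L_0,R)$ and $(L_0,\widetilde R(x,Y))$ are within $k\eta_I$.

Once the array of Lemma 5 is fixed, the map $(x,y)\mapsto D(L_0,\widetilde R(x,y))$ is a circuit of size at most $\theta^{\kappa+3}$. Also $|\delta|\le\ell\Delta\le M\ell^{-19}$. Take $k$ from Lemma 4 for the exponent $\kappa+4$. By (3), adding $\delta(e_1-e_{j_*})$ to $R$ changes the conditional expectation of $D$ by at most $2k\eta_I+\theta^{-3}$.

Average over the values on which we conditioned, keeping the numbers of items fixed. Repeat the argument for bucket $2$, the shift $-\delta$, the same $j_*$, and the circuit $D(\cdot,\cdot+\delta(e_1-e_{j_*}))$. The two shifts add up to $\delta(e_1-e_2)$. Since $\eta_I\le\theta^{-1/10+o(1)}$ and $N\le u^2$, the total change is $o(1/N)$.

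In case (b), take the decoys and $j_*$ from any buckets other than $1$. There are enough decoys outside an event of probability $o(\theta^{-3})$. Now $R_1=\widetilde R_1(x,Y)$ exactly, so Lemma 4 alone gives the bound $O(\theta^{-3})=o(1/N)$. ∎

Let $\mathcal K$ be the event that $g$ exists and that, in every row, both the bucket of the query and the bucket of $g$ are crowded.

**Proposition 7.** *For every $\kappa$ there is $k$, not depending on $t$, such that every estimator $\hat f$ of size $\theta^\kappa$ satisfies*
$$
\Pr[\mathcal K,\ |\hat f-f|<\Delta/2]\to0.
$$

*Proof.* By Lemma 3 we may work under $\mathbb Q$, with $f=m-\sigma(L)$. Denote the probability by $p$. Fix a positive integer $i$ and put $\delta=i\Delta$.

Decreasing the value of $g$ by $\delta$ increases $f$ by $\delta$ and leaves $\mathcal K$ unchanged. It adds $\delta(e_{q_n}-e_{g_n})$ to row $n$, where $g_n$ is the bucket of $g$. Writing $\mathcal D^\delta$ for the shifted data, Lemma 3 gives
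$$
\mathbb Q[\mathcal K,\ |\hat f(\mathcal D^\delta)-f-\delta|<\Delta/2]=p+o(1).\tag{4}
$$

We undo the shift one row at a time. For row $n$, fix the large items, the choice of $g$, the buckets of the large items and of the query, and the random bits of $\hat f$. For the other rows, also fix the bucket assigned to each position of $L_0$. All of these are independent of $L_0$ and of its assignment to buckets in row $n$.

If $q_n=g_n$ there is nothing to undo. Otherwise, rename these buckets $1$ and $2$. A circuit of size $\theta^{\kappa+5}$ can compute $f$ and the other rows from $L_0$, check crowding in those rows, and run $\hat f$. The indicator in (4) thus has the form $\chi D$. By Lemma 6, undoing the shift in row $n$ changes the probability by $o(1/N)$.

After all $N$ rows we obtain
$$
\mathbb Q[\mathcal K,\ |\hat f(\mathcal D)-f-i\Delta|<\Delta/2]=p+o(1).
$$
For $i=1,\ldots,r$ these events are disjoint. Hence $\limsup p\le1/r$ for every $r$. ∎

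Theorem 1 follows by showing that the posterior finds $f$ on a part of $\mathcal K$ of positive probability; see Appendix D. In Designs I and II, $\mathcal K$ has probability tending to one, and the posterior still finds $f$; see Appendix E.

## 3 Range queries under power-law streams

Now fix $\alpha\in(0,1)$ and $\theta>-\alpha$, and let $X_1,\ldots,X_{m+s}$ be a sample from $P\sim\mathrm{PYP}(\alpha,\theta;\nu)$. Dolera et al. (2023) approach an $s$-range query through the joint posterior of $\mathbf f=(f_1,\ldots,f_s)$, where $f_r$ is the frequency of $X_{m+r}$ in the first $m$ tokens.

We take $J=2$, and the data are the sketch and the buckets of the $s$ queries. For odd $m$ the two counters in a row differ. Up to the names of the buckets, these data are then equivalent to the queried counters used in that paper.

The relevant assumption is the hardness of the short integer solution problem.

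**A3)** For every positive integer $a$ there is $a'$ with the following property. Let $q$ be the least power of two above $d^{a'}$, and let $\mathbf A$ be a uniform $d\times d^a$ matrix modulo $q$. Polynomial-size circuits find a nonzero integer vector $z$ with $\mathbf Az\equiv0\pmod q$ and $\|z\|_2\le d^a$ with probability tending to zero as $d\to\infty$.

By Ajtai (1996) and Micciancio and Regev (2007), A3 follows from a worst-case assumption. If it fails, then polynomial-size circuits approximate the shortest independent vectors problem within a polynomial factor on all lattices, in infinitely many dimensions.

**Theorem 8.** *Assume A3 and fix $0<\beta<\alpha$. Let $J=2$, $N=\lceil m^\beta\rceil$ and $s=\lceil m^{2/(1-\alpha)}\rceil$. As $m\to\infty$, every sampler of size polynomial in $m$ for the posterior of $\mathbf f$ has error tending to one.*

See Appendix F for the proof. The queries reveal the hash matrix, which turns the sketch into an instance of Ajtai's collision-resistant function. Ajtai et al. (2022) used that function to design robust streaming algorithms. Here it arises within the ordinary CMS, and one posterior draw produces a collision.

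## 4 Discussion

Under our assumptions, no efficient rule for combining rows can reproduce the DP posterior in general. Theorem 2 also shows that the loss can be large, since the exact posterior may contain every digit of the frequency. A Markov chain with efficient initialization and transitions is a sampler in our sense, so it needs superpolynomially many steps on these sketches.

The results have limits. The constant $\varepsilon$ in Theorem 1 is small and depends on $\kappa$. The designs in Theorem 2 are chosen to exhibit a gap, and their stream length is superpolynomial in the size of the sketch. The bounds there concern absolute error, and do not prevent a small relative error. Theorem 8 concerns the joint posterior and not the posterior of the sum $f_1+\cdots+f_s$. We prove no lower bound for a single point query under a PYP prior with fixed $\alpha>0$.

It would be interesting to obtain a gap as large as that of Theorem 2 from A1 alone. Proposition 7 already covers constant $t$ and $N$. What is missing is a proof of exact recovery with a constant number of heavily loaded rows.

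## Appendix A. Proof of Lemma 3

Let $l+\sum_xxa_x=m$. By the Ewens sampling formula (Pitman, 2006), the probability that $f=l$ and that $L$ has $a_x$ items of each value $x$ is
$$
\binom ml\frac{\theta\,l!\,(m-l)!}{(\theta)_{(m+1)}}\prod_x\frac{(\theta/x)^{a_x}}{a_x!},
$$
where $(\theta)_{(n)}$ is the rising factorial. The prefactor does not depend on $l$, which proves the first claim. In particular, the law of $L$ is $\mathbb Q[\,\cdot\mid\sigma(L)\le m]$.

Let $T_0$ and $T_1$ be the total values of the small and large items. Under the Poisson law, for $1\le n\le m$,
$$
n\Pr[T_1=n]=\theta\sum_{b<x\le n}\Pr[T_1=n-x]\le\theta\Pr[T_1\le m].
$$
Thus $\mathbb Q[T_1=n]\le\theta/n$. It follows that $\mathbb Q[T_1>m-y]\le2\theta y/m$ for every integer $y\ge0$, the bound being trivial when $y>m/2$. Since $T_0$ is independent of $T_1$ and has mean $\theta b$, we get $\mathbb Q[\sigma(L)>m]\le2\theta^2b/m=2/\theta$.

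The probability of no large item, divided by that of exactly one, is $(\theta\sum_{b<x\le m}1/x)^{-1}\to0$. Given the other large items, the value of $g$ has mass proportional to $1/x$ on an interval $(b,b']$. If $b'<2b$ then $T_1>m-b$, which has probability $o(1)$. Otherwise, since the mass function is decreasing, the total variation distance caused by the shift equals the mass of $(b,b+\delta]$. This is at most $2\delta/b$. ∎

## Appendix B. Proof of Lemma 4

**Step 1: search hardness.** We claim that for every $\kappa'$ there is $k$ such that, for large $\theta$ and all powers of two $M\le m$, circuits of size $\ell^{\kappa'}$ recover $\iota$ from $(x,Y\bmod M)$ with probability at most $\ell^{-\kappa'}$. Under A2 this follows by reduction modulo $M$, because $m\le2^{u^3}\le2^{(\log_2\ell)^4}$.

Under A1 we use a lossiness argument in the sense of Peikert and Waters (2008). Put $n=\lceil(\kappa'+3)\gamma_0^{-1}\log_2\ell\rceil$, and choose $k$ so that $(k+1)^n\le\ell^{k-\kappa'-1}$ for large $\ell$. Since $t$ is constant, there is a constant $B\ge2$ with $2^{Bn}\ge m$. Replace the entries of $x$, one at a time, by $\sum_iz_iy_i\bmod M$, using a common $y$ and a fresh $z$ for each entry. By A1, each replacement changes the success probability by at most $\ell^{-\kappa'-3}$.

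After all replacements, given $x$, the sum $Y\bmod M$ takes at most $(k+1)^n$ values. Any rule therefore recovers $\iota$ with probability at most $(k+1)^n\ell^{-k}$. The original success probability was at most $k\ell^{-\kappa'-2}+\ell^{-\kappa'-1}$, which proves the claim.

**Step 2: a large $k$-th difference.** Suppose that $D$ violates the lemma. Set $D(x,y)=0$ for $y\notin[-M,(k+1)M]$, and define $p(j)=\mathbb ED(x,Y+j\delta)$ for $j\in\mathbb Z$. We follow the proof of Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2). Let
$$
\nabla_hp(j)=p(j+h)-p(j),\qquad\omega_{i,n}=\sup_j|\nabla_{2^n}^ip(j)|\le2^i.
$$
Expanding $\nabla_{2h}^i=\nabla_h^i(2+\nabla_h)^i$ gives
$$
\omega_{i,n}\le\tfrac12\omega_{i,n+1}+2^i\omega_{i+1,n}.
$$
Put $n_0=12\log_2\ell$ and $\omega=\max_{n\le n_0}\omega_{k,n}$. Iteration in $n$ and downward induction on $i$ give
$$
\omega_{i,n}=O_k\big(\omega+(2/3)^{n_0-n}\big),\qquad1\le i\le k,\quad0\le n\le n_0.
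$$
Now $\omega_{1,0}>\ell^{-6}$ and $(2/3)^{n_0}\le\ell^{-7}$. Hence there are $j$ and $h\le\ell^{12}$ with $|\nabla_h^kp(j)|=\Omega_k(\ell^{-6})$.

**Step 3: recovering the solution.** We perturb the instance as in Impagliazzo and Naor (1996). For $\xi\in\{0,1\}^{k\times\ell}$, put
$$
x^\xi=(x-h\delta\xi)\bmod M,\qquad F(\xi)=D(x^\xi,Y+j\delta).
$$
Let $\zeta$ be the indicator of the $k$ planted positions. Given $\xi$ and $\zeta$, the array $x^\xi$ is uniform. Its planted sum is $Y-h\delta\langle\xi,\zeta\rangle$ unless a planted entry wraps around modulo $M$, which has probability at most $kh|\delta|/M\le k\ell^{-7}$. The Fourier coefficient $\widehat F(\zeta)=\mathbb E_\xi[(-1)^{\langle\xi,\zeta\rangle}F(\xi)]$ therefore satisfies
$$
\mathbb E\widehat F(\zeta)=(-2)^{-k}\nabla_h^kp(j)+O(k\ell^{-7}).
$$
So, for some $\tau$ of order $\ell^{-6}$, we have $|\widehat F(\zeta)|\ge\tau$ with probability at least $\tau$.

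Given oracle access to $F$, the algorithm of Goldreich and Levin (1989) runs in time polynomial in $k\ell/\tau$. It returns $O(\tau^{-2})$ vectors which, with probability at least $1/2$, include every vector whose Fourier coefficient has modulus at least $\tau$.

Given $(x,Y\bmod M)$, guess $\lfloor Y/M\rfloor\in\{0,\ldots,k-1\}$, run this algorithm, and output a random vector from its list. This recovers $\iota$ with probability $\Omega_k(\ell^{-18})$. For large $\ell$ the circuit has size at most $\ell^{2\kappa+\kappa_0}$, where $\kappa_0$ is an absolute constant. This contradicts Step 1 with $\kappa'=2\kappa+\kappa_0+19$. ∎

## Appendix C. Proof of Lemma 5

We may take $j=1$ and $j'=2$, and we argue by induction on $I$. Put $y_j=z_{I,1,j}$ and $y'_j=z_{I,2,j}$. Their leading parts $\xi_j=\lfloor y_j/U^{I-1}\rfloor$ and $\xi'_j=\lfloor y'_j/U^{I-1}\rfloor$ are uniform on $\{0,\ldots,U^2-1\}$. Let $d=\lfloor\delta/U^{I-1}\rfloor$, so that $|d|\le2U$.

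Define two laws $\mathbb P_+$ and $\mathbb P_-$ by choosing $r$ uniformly in $\{3,\ldots,G\}$ and conditioning on
$$
\xi_r\equiv\xi_1\pm d,\qquad\xi'_r\equiv\xi'_2\mp d\pmod{U^2}.\tag{5}
$$
After forgetting $r$, each has density $U^4V/(G-2)$ with respect to the original law, where $V$ counts the indices $r$ satisfying (5). Under the original law $V$ is Binomial$(G-2,U^{-4})$. By Cauchy-Schwarz, each of the two laws is within $U^2/(2\sqrt{G-2})\le1/(2U)$ of the original one.

Exchange $y_1$ with $y_r$, and $y'_2$ with $y'_r$. This maps $\mathbb P_+$ to $\mathbb P_-$ and preserves $\Lambda$. Under $\mathbb P_+$, the congruences (5) are equalities except with probability at most $2|d|/U^2\le4/U$. When they are equalities, the exchange adds to $Z$ the vector
$$
\delta(e_1-e_2)+\delta_1(e_1-e_r)+\delta_2(e_2-e_r),\qquad|\delta_1|,|\delta_2|\le2(U^{I-1}-1).
$$
For $I=1$ the last two terms vanish. For $I>1$ they depend only on $r$ and on level $I$. The induction hypothesis, applied to the independent lower levels, removes them at a cost of $2\eta_{I-1}$. The total cost is at most $1/U+4/U+2\eta_{I-1}=\eta_I$. ∎

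## Appendix D. Proof of Theorem 1

Take $k$ from Proposition 7, and set $t=3k+14$ and $\Delta=1$. We are in case (a). Work under $\mathbb Q$, and consider the window with $M=\theta^{3k+10}$. With probability tending to one, $|L|\le2J$ and the number $F$ of flat items in this window is of order $J$.

Let $\mathcal E$ be the intersection of $\mathcal K$ with the following event. In each of rows $1$ and $2$, the bucket of the query contains exactly $k$ items. These items are flat, belong to the chosen window, and are each alone in a non-query bucket of the other row.

Given the marked list, the latter event has probability at least
$$
(1-o(1))\binom Fk\binom{F-k}kJ^{-2k}\Big(1-\frac{k+1}J\Big)^{4J},
$$
which is bounded away from zero. Given such a configuration, the remaining items are independent and uniform over the remaining buckets of these two rows. The bucket of $g$ is thus crowded in both rows with probability bounded away from zero. The other $N-2$ rows are independent, and each meets its crowding requirement with probability bounded away from zero. Hence $\mathbb Q[\mathcal E]\ge2\varepsilon_0$ for a constant $\varepsilon_0>0$.

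Consider the decoder $\tilde f$ that searches for $k$-sets $B_n\subseteq[J]\setminus\{q_n\}$, for $n=1,2$, such that
$$
c_1-\sum_{j\in B_2}C_{2,j}=c_2-\sum_{j\in B_1}C_{1,j},\tag{6}
$$
and returns the common value. On $\mathcal E$, the buckets of the $2k$ items give a solution with value $f$.

For any other pair $(B_1,B_2)$, one of these items appears on exactly one side of (6), and $f$ cancels. Given all marks, blocks, buckets and other values, the value of that item is uniform on $M$ integers. So $\mathcal E$ holds together with a false solution with probability at most $J^{2k}/M\to0$. By Lemma 3, $\Pr[\mathcal K,\tilde f=f]\ge\varepsilon_0$ for large $\theta$.

Put $\pi_{\mathcal K}(l)=\Pr[\mathcal K,f=l\mid\mathcal D]$, and let $f'$ be an exact posterior draw made with fresh randomness. Then
$$
\Pr[\mathcal K,f'=f]=\mathbb E\sum_l\Pr[f=l\mid\mathcal D]\,\pi_{\mathcal K}(l)\ge\mathbb E\,\pi_{\mathcal K}(\tilde f)^2\ge\varepsilon_0^2.
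$$
For the output $\hat f$ of a sampler of size $\theta^\kappa$, Proposition 7 gives $\Pr[\mathcal K,\hat f=f]\to0$. Since $0\le\pi_{\mathcal K}\le1$, the two probabilities differ by at most the error of the sampler. The theorem follows with $\varepsilon=\varepsilon_0^2/2$. ∎

## Appendix E. Proof of Theorem 2

In both designs $\rho:=\theta(\log\theta)/J\to0$. This means that describing the contents of a bucket takes far fewer bits than its counter holds. It is a discrete analogue of the singular regime for random self-similar measures (Peres et al., 2006). For part i), we learn the law of a counter, deduce most of $L$ from that law, and then decode two queried counters.

### E.1 Regular lists

A set of items is *sparse* if, for every $i$, its $i$-th smallest value is at least $\theta^{8i}$. Subsets of sparse sets are sparse. A *random subset* includes each item independently with probability $1/J$. A list is *regular* if it has two properties:

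- R1) for sparse subsets $S_1,\ldots,S_4$, the identity $\sigma(S_1)+\sigma(S_2)=\sigma(S_3)+\sigma(S_4)$ implies $\mathbf 1_{S_1}+\mathbf 1_{S_2}=\mathbf 1_{S_3}+\mathbf 1_{S_4}$;
- R2) a random subset is sparse with probability at least $1-\sqrt\rho$.

**Lemma 9.** *The list $L$ is regular with probability tending to one.*

*Proof.* By the inequality of Harris (1960), conditioning a product law on a decreasing event can only lower the mean of an increasing function. The event $\sigma(L)\le m$ is decreasing in the numbers of items, and failure of R1 or R2 is increasing. So we may use the Poisson law. Write $H=\sum_{x\le m}1/x$.

A failure of R1 gives a linear relation among $n\ge2$ items, with coefficients in $\{\pm1,\pm2\}$. One of the four sparse sets contains at least $n/4$ of these items, so their largest value is at least $\theta^{2n}$. That value is determined by the coefficients and the other values. The expected number of such relations is therefore at most
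$$
\sum_{n\ge2}4^n(\theta H)^{n-1}\theta^{1-2n}\le\sum_{n\ge2}(4H/\theta)^n\to0.
$$

The number of items of a random subset with value below $\theta^{8i}$ is Poisson with mean at most $9i\rho$. Hence the subset fails to be sparse with probability at most $\sum_{i\ge1}(9i\rho)^i/i!=O(\rho)$. Markov's inequality gives R2. ∎

### E.2 The law of a counter determines most of the list

The next argument is in the spirit of the linearity test of Blum et al. (1993).

**Lemma 10.** *Let $J\ge6$ and $\sqrt\rho\le\varepsilon\le1/288$. Let $S$ and $S'$ be random subsets of regular lists $L$ and $L'$. If $d_{\mathrm{TV}}(\sigma(S),a+\sigma(S'))\le\varepsilon$ for some integer $a$, then at most $288\varepsilon J$ items of $L$ have values that do not occur in $L'$.*

*Proof.* Define
$$
\mu(y)=\Pr[S\text{ sparse},\,\sigma(S)=y],\qquad\mu'(y)=\Pr[S'\text{ sparse},\,a+\sigma(S')=y].
$$
By R1, each nonzero mass comes from a single subset. By R2, $\|\mu-\mu'\|_1\le4\varepsilon$.

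Call $T\subseteq L$ *matched* if it is sparse and $\mu'/\mu\in[1/2,2]$ at $\sigma(T)$. At the sum of an unmatched sparse set, $|\mu-\mu'|\ge\mu/2$. So $S$ is matched with probability at least $1-9\varepsilon$. For matched $T$, let $\varphi(T)$ be the sparse subset of $L'$ with $a+\sigma(\varphi(T))=\sigma(T)$. The map $\varphi$ is injective and preserves probabilities within a factor $2$.

For an item $x$, let $\mathcal F_x$ be the family of sets $T\not\ni x$ such that both $T$ and $T\cup\{x\}$ are matched. Call $x$ *good* if $\Pr[S\in\mathcal F_x]\ge1/2$. By R1 for $L'$, the vector
$$
\psi_x=\mathbf 1_{\varphi(T\cup\{x\})}-\mathbf 1_{\varphi(T)}
$$
is the same for all $T\in\mathcal F_x$.

Suppose $x$ is good. If $\psi_x$ were negative at some $x'\in L'$, then $x'$ would belong to $\varphi(T)$ for every $T\in\mathcal F_x$. This would give $1/J=\Pr[x'\in S']\ge1/4$, which is false. So $\psi_x$ is the indicator of a set, say of size $j$. Adding an item divides the probability of a subset by $J-1$. Hence $(J-1)^{j-1}\in[1/4,4]$, and $j=1$. That single item of $L'$ has the same value as $x$.

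Let $B$ be the set of items that are not good, and put $\lambda=|B|/J$. For $x\in B$,
$$
\Pr[x\notin S,\ S\cup\{x\}\text{ unmatched}]\ge\tfrac12-\tfrac1J-9\varepsilon\ge\tfrac14.
$$
Thus $\Pr[x\in S,\ S\text{ unmatched}]\ge1/(4J)$. Summing over $B$ and applying Cauchy-Schwarz,
$$
\frac\lambda4\le\mathbb E\big[|S\cap B|\,\mathbf 1\{S\text{ unmatched}\}\big]\le\sqrt{9\varepsilon(\lambda+\lambda^2)}.
$$
Therefore $\lambda\le144\varepsilon(1+\lambda)$, which gives $\lambda\le288\varepsilon$. ∎

### E.3 Proof of part i)

We form observations $O_1,\ldots,O_{n_*}$ from rows $3,\ldots,N$. In Design II they are the queried counters, and $\mu_L$ denotes the law, given $L$, of $f+\sigma(S)$ for a random subset $S$. In Design I they are the $r=\lfloor J/t^2\rfloor$ counters that cyclically follow the query's bucket in each row, and $\mu_L$ denotes the law of $\sigma(S)$.

In both designs, uniformly in $i$,
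$$
\mathbb E\,d_{\mathrm{TV}}\big(\mathrm{Law}(O_i\mid L,O_1,\ldots,O_{i-1}),\mu_L\big)\to0.\tag{7}
$$
In Design II this distance is zero. In Design I, let $O_i$ be the $j$-th observation of its row, and condition on the contents of all buckets observed earlier. Each item not yet placed in this row enters the current bucket with probability $1/(J-j+1)$. Thin these items down to probability $1/J$, and add each item already placed with probability $1/J$. Given $L$, the result is a random subset independent of the past. Each item is affected with probability $2(j-1)/J^2$. Since $\mathbb E|L|\le\theta H=O(\theta tu)$, the left-hand side of (7) is at most $2r\,\mathbb E|L|/J^2=O(1/t)$.

Next we use the chain-rule argument of Yang and Barron (1999). Listing the values followed by a terminator shows that $L$ has entropy at most
$$
(\mathbb E|L|+1)\log(m+1)=O(\theta t^2u^2).
$$
This is $o(n_*)$, because $n_*\ge\theta u^3/(2t^2)$ in Design I and $n_*=\theta^2-2$ in Design II. So there is a deterministic $i$ for which the mutual information between $L$ and $O_i$, given the earlier observations, is $o(1)$. Put $\hat\mu=\mathrm{Law}(O_i\mid O_1,\ldots,O_{i-1})$. Pinsker's inequality and (7) give $\mathbb E\,d_{\mathrm{TV}}(\hat\mu,\mu_L)\to0$.

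Among regular lists of total value at most $m$, choose $L'$ minimizing $d_{\mathrm{TV}}(\hat\mu,\mu_{L'})$. By Lemma 9 and the triangle inequality, $d_{\mathrm{TV}}(\mu_L,\mu_{L'})\to0$ in probability. By Lemma 10, the number of items of $L$ whose values are missing from $L'$ is $o(J)$ in probability.

Finally, $c_n=f+\sigma(S_n)$ for $n=1,2$. Given $L$ and $L'$, the sets $S_1$ and $S_2$ are independent random subsets of $L$. With probability tending to one they are sparse and avoid the missing values. They are also disjoint with probability tending to one, since $\mathbb E|L|/J^2\to0$. Their items have distinct values by R1, so we may regard them as disjoint sparse subsets of $L'$.

By R1 for $L'$, they form the only pair of disjoint sparse subsets of $L'$ with $\sigma(S_1)-\sigma(S_2)=c_1-c_2$. Exhaustive search therefore recovers $f=c_1-\sigma(S_1)$ with probability tending to one. The posterior mass of this decoder's output has mean tending to one, which proves i). ∎

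### E.4 Proof of parts ii) and iii)

Designs I and II fall under cases (a) and (b), respectively, and both satisfy $4^{w-1}\le N\le4^w$.

For ii), take $\Delta=\theta^{t+1-\lfloor w^{1+\gamma}\rfloor}$. For large $\theta$ there are at least $w^{1+\gamma}$ windows. Under $\mathbb Q$, the numbers of flat items from different windows in a given bucket are independent Poisson variables with mean
$$
\frac\theta{2J}\sum_{a=1}^{U-1}\frac1{a+1}\asymp\frac1{\log w}.
$$
Each is at least $k$ with probability $\Omega_k((\log w)^{-k})$. Hence
$$
\Pr[\mathcal K^c]\le2\cdot4^w\exp\big\{-\Omega_k\big(w^{1+\gamma}(\log w)^{-k}\big)\big\}+o(1)\to0.
$$
Since $\Delta/2>m\theta^{-w^{1+\gamma}}$, Proposition 7 gives ii).

For iii), put $y=m\theta^{-w}$. The expected number of items with value above $y$ is at most $\theta\log(m/y)=w\rho J$. The expected total value of the other items is at most $\theta y$. With probability tending to one, these two quantities are at most $w\sqrt\rho\,J$ and $Jy/2$. Given such a list, each row independently has $c_n-f\le y$ with probability at least $\frac12e^{-2w\sqrt\rho}$. Since $N\ge4^{w-1}$, some row does so with probability tending to one. ∎

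## Appendix F. Proof of Theorem 8

Let $\mathcal E$ be the event that every type in the stream is queried and that distinct queried types have distinct bucket vectors. The probability that $X_1$ is not queried is $(\theta+\alpha)_{(s)}/(\theta+1)_{(s)}=O(s^{\alpha-1})$; see Dolera et al. (2023). Hence
$$
\Pr[\mathcal E^c]\le O(ms^{\alpha-1})+s^22^{-N}\to0.
$$

Call a nonnegative integer vector indexed by the queries *feasible* if it is constant on queries with equal bucket vectors, and if these frequencies, counted once per bucket vector, reproduce the sketch. Feasibility is determined by the data, and $\mathbf f$ is feasible on $\mathcal E$. An exact posterior draw $\mathbf f'$ has the same joint law with the data as $\mathbf f$. It is therefore feasible with probability tending to one.

We next show that $\Pr[\mathbf f'=\mathbf f]\to0$. Let $V_m$ be the number of atoms of $P$ with mass at least $1/m$. Almost surely, $V_m/m^\alpha$ has a positive limit (Pitman, 2006, Chapter 3). Given $P$, the frequencies in the stream are independent Poisson variables conditioned on having sum $m$, an event of probability at least $1/(e\sqrt m)$. A Poisson variable of mean at least one has no atom larger than $1/2$. So no vector of frequencies has conditional probability above $e\sqrt m\,2^{-V_m}$.

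Fix $P$, the queries, the hash functions and the randomness of the draw. Then $\mathbf f'$ is a function of the sketch, so it takes at most $(m+1)^N$ values. On $\mathcal E$, the vector $\mathbf f$ determines all frequencies in the stream. Since $\beta<\alpha$,
$$
\Pr[\mathcal E,\ \mathbf f'=\mathbf f]\le\mathbb E\min\{1,(m+1)^Ne\sqrt m\,2^{-V_m}\}\to0.
$$

Suppose that a polynomial-size sampler has error at most $1-\varepsilon$ for infinitely many $m$. Couple its output optimally with $\mathbf f'$ given the data. With probability at least $\varepsilon-o(1)$, the event $\mathcal E$ holds and the output is feasible and different from $\mathbf f$.

Put $d=\lfloor m^{\beta/2}\rfloor$, and choose $a$ with $d^a\ge\max\{s,2m\}$ for large $m$. Let $\mathbf A$ be a matrix as in A3, and note that $d\log_2q\le N$ for large $m$. Draw the partition of the $m+s$ tokens into types. Use the $d\log_2q$ bits of the $i$-th column of $\mathbf A$ as the buckets of the $i$-th distinct queried type in the first $d\log_2q$ rows. Choose all other buckets uniformly. This gives exactly the law of the data, and by averaging we may fix all randomness other than $\mathbf A$.

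Run the sampler, and let $z$ be its output minus $\mathbf f$, indexed by distinct queried types and padded with zeros. On the event above, $z\ne0$ and $\|z\|_2\le\|z\|_1\le2m$. Both vectors reproduce the sketch, so every binary digit plane of $\mathbf A$ annihilates $z$. Hence $\mathbf Az\equiv0\pmod q$ with probability at least $\varepsilon-o(1)$, contradicting A3. ∎
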